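# Sharp Dimension-free Convergence Rates for Projected Empirical Measures of Log-concave Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Wasserstein distance, the empirical measure of an elliptic diffusion on a compact manifold gains two dimensions over an independent sample. We prove that, under convexity, this gain survives linear projection from high or infinite dimensions, although the projected process need not be Markov. Consider the Langevin dynamics of a log-concave measure on a Banach space, or of a bounded perturbation of one, with spectral gap $1/\tau$, and put $T=t/\tau$. For $p<\max\{2,k-2\}$, every $k$-dimensional projection of the empirical measure converges in $p$-Wasserstein distance at the rate $T^{-1/2}$ if $k\le3$, $T^{-1/2}\sqrt{\log T}$ if $k=4$, and $T^{-1/(k-2)}$ if $k\ge5$. The constants do not depend on the ambient dimension, and the potential need not be smooth. These orders are exact for every such dynamics and every non-degenerate projection. Under strong log-concavity we also obtain the order $t^{-1}$ and the renormalization limit for the squared sliced 2-Wasserstein distance. The results apply to gradient SPDEs whose nonlinear potential is convex up to a bounded term.

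## 1 Introduction

A distribution in high or infinite dimensions is usually simulated by running a Markov process, and then inspected through its low-dimensional marginals. We determine how fast these marginals converge for the Langevin dynamics of a log-concave measure. We begin with the known rates in fixed dimension and for sliced distances.

Let $\mathbb W_p$ be the $p$-Wasserstein distance. For $n$ independent uniform points in $[0,1]^k$, the distance from the empirical measure to the uniform distribution has order $n^{-1/2}$, $n^{-1/2}\sqrt{\log n}$ and $n^{-1/k}$ for $k=1$, $k=2$ and $k\ge3$ respectively; see [AKT, L]. For an elliptic diffusion $X_t$ on a compact connected $k$-dimensional manifold with invariant probability measure $\mu$, let
$$\mu_t:=\frac1t\int_0^t\delta_{X_s}\,ds .$$
By [WZ, WWZ], $(\mathbb E[\mathbb W_p(\mu_t,\mu)^p])^{1/p}$ has the order
$$r_k(t):=\begin{cases}t^{-1/2},&k\le3,\\ t^{-1/2}\sqrt{\log t},&k=4,\\ t^{-1/(k-2)},&k\ge5.\end{cases}\tag{1.1}$$
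An analogue for fractional Brownian motion on the torus is given in [HMT].

Now let $X_t$ take values in a separable Banach space $\mathbb B$, and let $\mathbb S$ be the unit sphere of $\mathbb B^*$. For $\theta=(\theta_1,\dots,\theta_k)\in(\mathbb B^*)^k$ write $\mu^\theta:=\mu\circ\theta^{-1}$. A probability measure $\lambda$ on $\mathbb S^k$ defines the sliced distance
$$\mathbb W_{p,\lambda}(\mu,\nu):=\Big(\int\mathbb W_p(\mu^\theta,\nu^\theta)^p\,\lambda(d\theta)\Big)^{1/p}.$$
For $k=1$, Wang [W] proved $\mathbb E[\mathbb W_{p,\lambda}(\mu_t,\mu)^{2p}]=O(t^{-1})$ under $L^2$-exponential ergodicity and a moment condition. He also obtained $\mathbb E[\mathbb W_{2,\lambda}(\mu_t,\mu)^2]=O(t^{-1})$ under heat kernel conditions on the marginals. For Gaussian $\mu$ his general bound is $t^{-1}(\log t)^2$. He removes the logarithm for the isotropic Ornstein–Uhlenbeck process, whose projections are Markov.

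As pointed out in [W], the obstacle is that $\theta(X_t)$ is in general not Markov, so (1.1) does not apply to it. Estimates based on mixing, such as those in [BLG, FG, PP], cannot recover (1.1) for $k\ge3$. Indeed, a process resampled from $\mu$ at Poisson times is exponentially ergodic, but $\mu_t^\theta$ then has about $t$ atoms. Its error is therefore at least of order $t^{-1/k}$ when $\mu^\theta$ has a bounded density. Coarse-graining methods [GOVW, LL] compare $\theta(X_t)$ with an effective dynamics, but they require bounds on mixed second derivatives of the potential.

We show that convexity removes this obstacle. Let $\mu$ be a bounded perturbation of a log-concave measure, and let $X_t$ be its stationary Langevin dynamics, with spectral gap $1/\tau$. Put $\sigma_\theta^2:=\mu(|\theta-\mu(\theta)|^2)$. For $1\le p<\max\{2,k-2\}$ and $t\ge2\tau$ we prove
$$\big(\mathbb E[\mathbb W_p(\mu_t^\theta,\mu^\theta)^p]\big)^{1/p}\le C\sigma_\theta\,r_k(t/\tau),\tag{1.2}$$
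where $C$ depends only on $k$, $p$ and the size of the perturbation. A lower bound of the same order in $t$ holds for every non-degenerate $\theta$. For larger $p$ we find the optimal power of $t$ over this class, with an additional logarithmic factor in the upper bound. For $k=1$ and $p=2$ we remove this factor under strong log-concavity and identify the limit.

The main step is a dimension-free bound on the Green operator of the full process, restricted to functions of $\theta$, by a weighted Newtonian energy on $\mathbb R^k$. To prove it, we lift segments in $\mathbb R^k$ to Wasserstein geodesics between conditional measures, and show that their lengths are controlled by $\sqrt\tau$.

Several ingredients come from earlier work. Density bounds along geodesics are due to McCann [M], and were used for Poincaré inequalities in [R]. Transport between sections of log-concave measures appears in [BBN, EK]. The passage from variances to transport follows the PDE approach of [AST, L], here with Bogovskiĭ's solution of the divergence equation [Bog].

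In Section 2 we prove the Green operator bound. In Section 3 we derive the rates and their sharpness. Section 4 treats time-discrete empirical measures, and Section 5 applies the results to SPDEs.

## 2 Projections of log-concave distributions on Banach space

Let $\mathbb H$ be a separable Hilbert space embedded densely and continuously in $\mathbb B$, so that $\mathbb B^*\subset\mathbb H$. We write $|\cdot|$ for its norm and for Euclidean norms. Let $\mathscr F$ consist of the functions $h=\phi(\ell_1,\dots,\ell_d)$ with $d\ge1$, $\ell_i\in\mathbb B^*$ and $\phi\in C_b^\infty(\mathbb R^d)$, and put $\nabla h:=\sum_i\partial_i\phi(\ell_1,\dots,\ell_d)\,\ell_i$.

A probability measure $\gamma$ on $\mathbb B$ is *log-concave* if its image under each finite $\mathbb H$-orthonormal family in $\mathbb B^*$ has a density $e^{-V}$ on its affine hull, with $V$ convex and possibly infinite; see [Bor]. It is *$\kappa$-log-concave* if $V-\frac\kappa2|\cdot|^2$ is always convex. We make the following assumption.

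**$(H_1)$** The probability measure $\mu$ has the form $e^U\gamma$, where $\gamma$ is log-concave and $|U|\le K$. Moreover, for some $\tau\in(0,\infty)$,
$$\mathrm{Var}_\mu(h)\le\tau\,\mu(|\nabla h|^2),\qquad h\in\mathscr F .$$

Then $\gamma$ satisfies the same inequality with constant $e^{2K}\tau$. For $f\in L^2(\mu)$ let
$$\|f\|_{-1}:=\sup\{\mathrm{Cov}_\mu(f,h):\ h\in\mathscr F,\ \mu(|\nabla h|^2)\le1\}.$$
Unless stated otherwise, the constants $c,C>0$ depend only on $k$, $K$ and, where it appears, $p$.

Call a continuous affine map $\theta:\mathbb B\to\mathbb R^k$ *normalized* if $\gamma^\theta$ has mean zero and identity covariance. Let $\rho$ be the log-concave density of $\gamma^\theta$, let $\Omega$ be the interior of $\{\rho>0\}$, and let $B:=\{|y|<1/9\}$. It is standard (see [LV, Section 5]) that
$$\rho(y)\le Ce^{-c|y|}\ \text{ on }\mathbb R^k,\qquad \rho\ge c\ \text{ on }B.\tag{2.1}$$
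On $\Omega$ put $\Lambda:=1+\log(\|\rho\|_\infty/\rho)$, so that $1+|y|\le C\Lambda(y)$. Expressions involving $\Lambda$ are set to zero outside $\Omega$.

**Theorem 2.1.** *Assume $(H_1)$, let $k\ge3$, and let $\theta$ be normalized. Then for $f\in L^2(\mu^\theta)$,*
$$\|f\circ\theta\|_{-1}^2\le C\tau\iint\frac{u(x)u(y)}{|x-y|^{k-2}}\,dx\,dy,\qquad u:=|f|\,\Lambda^{k+2}\sqrt\rho .\tag{2.2}$$

**Remark 2.1.** (a) For the indicator of a ball of radius $r$ inside $B$, the Poincaré inequality gives the bound $C\tau r^k$, while (2.2) gives $C\tau r^{k+2}$. This is the gain of two dimensions.

(b) One cannot bound $\|f\circ\theta\|_{-1}$ by the $H^{-1}(\mu^\theta)$ norm of $f$ uniformly in $\theta$. By duality, this would make $h\mapsto\bar h:=\mu(h\,|\,\theta)$ uniformly bounded on $H^1$. Take $\mu$ uniform on $[0,1]^2$, $\theta=x_1+\delta x_2$ with $0<\delta<1$, and $h=x_2$. On $(0,\delta)$ we have $\bar h(y)=y/(2\delta)$ and $\mu^\theta(dy)=(y/\delta)dy$. Hence $\mu^\theta(|\bar h'|^2)\ge1/(8\delta)$.

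We use three facts from optimal transport on Euclidean space, identifying measures with their densities where these exist.

First, let $p>1$, and let $(m_s)_{s\in[0,1]}$ be a weakly continuous curve of probability measures with finite $p$-th moments solving $\partial_sm_s+\mathrm{div}(v_sm_s)=0$. By [AGS, Theorem 8.3.1],
$$\mathbb W_p(m_0,m_1)\le\int_0^1\|v_s\|_{L^p(m_s)}\,ds.\tag{2.3}$$

Second, let $\alpha$ have a density, and let $\nu-\alpha=\mathrm{div}J$ with $J=0$ on $\{\alpha=0\}$. Taking $m_s=(1-s)\alpha+s\nu\ge(1-s)\alpha$ in (2.3) gives the inequality of [P, L]:
$$\mathbb W_p(\nu,\alpha)\le p\Big(\int|J|^p\alpha^{1-p}dx\Big)^{1/p}.\tag{2.4}$$

Third, let $(Y_0,Y_1)$ be the $\mathbb W_2$-optimal coupling of densities $f_0,f_1$ with finite second moments. By the Jacobian equation in [M] and the concavity of $\log\det$, the variable $Y_s:=(1-s)Y_0+sY_1$ has a density $f_s$ with
$$f_s(Y_s)\le f_0(Y_0)^{1-s}f_1(Y_1)^s\quad\text{a.s.}\tag{2.5}$$

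Fix $h\in\mathscr F$ and a normalized $\theta$. Both factor through a finite $\mathbb H$-orthonormal family. Passing to the image of $\gamma$ and to its affine hull, we may assume that $\gamma=e^{-V}dx$ on a Euclidean space, with Poincaré constant at most $C\tau$. For $y\in\Omega$, let $\gamma_y$ be the conditional measure on $\{\theta=y\}$. It has density $e^{-V}/\rho(y)$ with respect to a fixed multiple of Lebesgue measure on the fibre. Put
$$\bar h(y):=\gamma_y(h),\qquad g(y):=\sqrt{\rho(y)\,\gamma_y(|\nabla h|^2)},$$
so that $\|g\|_{L^2(dy)}^2=\gamma(|\nabla h|^2)$.

**Lemma 2.2.** *In this setting, for any $k\ge1$ and $y,z\in\Omega$,*
$$|\bar h(y)-\bar h(z)|\le\frac{\mathbb W_2(\gamma_y,\gamma_z)}{\sqrt{\rho(y)\wedge\rho(z)}}\int_0^1g((1-s)y+sz)\,ds,\tag{2.6}$$
$$\mathbb W_2(\gamma_y,\gamma)\le C\sqrt\tau\,\Lambda(y).\tag{2.7}$$
*If $\gamma$ is $\kappa$-log-concave, then also*
$$\frac\kappa8\mathbb W_2(\gamma_y,\gamma_z)^2\le\log\frac{\rho(\frac{y+z}2)}{\sqrt{\rho(y)\rho(z)}}.\tag{2.8}$$

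*Proof.* (a) Let $(Y_0,Y_1)$ be the optimal coupling of $\gamma_y$ and $\gamma_z$, let $\pi_s$ be the law of $Y_s$, and put $y_s:=(1-s)y+sz$. The fibres are parallel, so (2.5) applies after projecting them orthogonally onto one of them. It is trivial if the fibres are points. By the convexity of $V$, with $\kappa=0$ in the general case,
$$\frac{d\pi_s}{d\gamma_{y_s}}(Y_s)\le\frac{\rho(y_s)}{\rho(y)^{1-s}\rho(z)^s}\,e^{-\frac\kappa2s(1-s)|Y_1-Y_0|^2}\quad\text{a.s.}\tag{2.9}$$
Hence $\mathbb E|\nabla h(Y_s)|^2\le g(y_s)^2/(\rho(y)\wedge\rho(z))$. Since
$$\bar h(z)-\bar h(y)=\int_0^1\mathbb E\langle\nabla h(Y_s),Y_1-Y_0\rangle\,ds,$$
Schwarz's inequality gives (2.6). For (2.8), take logarithms and expectations in (2.9) at $s=1/2$, and use that relative entropy is non-negative.

(b) We claim that a probability measure $\pi\le e^R\gamma$, with $R\ge1$, satisfies
$$\mathbb W_2(\pi,\gamma)\le C\sqrt\tau R.\tag{2.10}$$
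Let $\pi'$ be the point at time $1/R$ on the geodesic from $\gamma$ to $\pi$. By (2.5) and the convexity of $V$, we have $\pi'\le e\gamma$. The Poincaré inequality and the Riesz representation theorem give $\pi'-\gamma=\mathrm{div}(v\gamma)$ with $\gamma(|v|^2)\le C\tau$. By (2.4), $R^{-1}\mathbb W_2(\pi,\gamma)=\mathbb W_2(\pi',\gamma)\le C\sqrt\tau$.

(c) Let $\beta$ be the uniform density on $B$, and put $D(y):=\mathbb W_2(\gamma_y,\gamma)$. Then $D$ is finite on $\Omega$. Moreover, $\bar D:=\|D\|_{L^2(\beta)}<\infty$, because $\beta\le C\rho$ and $\gamma$ has a finite second moment.

Fix $y$, choose $z$ at random with density $\beta$, and let $\pi$ be the resulting law of $Y_{1/4}$. The variable $y_{1/4}$ determines $z$ and has density at most $4^k\|\beta\|_\infty$. So (2.9) and (2.1) yield
$$\pi\le C\rho(y)^{-3/4}\gamma\le e^{C\Lambda(y)}\gamma .$$
Also $\mathbb W_2(\gamma_y,\pi)\le\frac14(D(y)+\bar D)$. By (2.10) and the triangle inequality,
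$$D(y)\le\tfrac14\big(D(y)+\bar D\big)+C\sqrt\tau\,\Lambda(y).$$
Taking $L^2(\beta)$ norms gives $\bar D\le C\sqrt\tau$, and then (2.7) follows. ∎

For $s\in(0,1]$ let
$$b_s(y,x):=s^{-k}\beta\Big(y+\frac{x-y}s\Big),\qquad\psi_s(x):=s^{-k}\Big(1+\frac{|x|}s\Big)^{-k-1}.$$
Thus $b_s(y,\cdot)$ is the density of $(1-s)y+sz$ when $z$ has density $\beta$. If $y\in\Omega$ and $b_s(y,x)>0$, then $x\in\Omega$, and log-concavity and (2.1) give
$$\rho(y)\le C\rho(x),\qquad\frac{|x-y|}s\le1+|y|\le C\Lambda(y),\qquad b_s(y,x)\le C\Lambda(y)^{k+1}\psi_s(x-y).\tag{2.11}$$

*Proof of Theorem 2.1.* Let $h_0\in\mathscr F$ satisfy $\mu(h_0)=0$ and $\mu(|\nabla h_0|^2)\le1$. Put $h:=\sqrt{\tau+h_0^2}\in\mathscr F$. Then
$$\gamma(h)\le C\sqrt\tau,\qquad\|g\|_2\le C,\qquad|\mathrm{Cov}_\mu(f\circ\theta,h_0)|\le C\int|f|\,\bar h\,\rho\,dy.\tag{2.12}$$
Let $I$ be convolution with $|x|^{1-k}$, and note that $\int_0^1\psi_s(x)ds\le C|x|^{1-k}$. For $z\in B$, (2.7) gives $\mathbb W_2(\gamma_y,\gamma_z)\le C\sqrt\tau\Lambda(y)$. Averaging (2.6) over $z\in B$ and using (2.11), we obtain
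$$\bar h(y)\le\beta(\bar h)+C\sqrt\tau\,\Lambda(y)^{k+2}\rho(y)^{-1/2}Ig(y).$$
Here $\beta(\bar h)\le C\gamma(h)\le C\sqrt\tau$, and $I\beta(y)\ge(1+|y|)^{1-k}\ge c\sqrt{\rho(y)}$. Therefore
$$\int|f|\,\bar h\,\rho\,dy\le C\sqrt\tau\int u\,I(g+\beta)\,dy\le C\sqrt\tau\,\|Iu\|_2 .$$
For $k\ge3$ we have $|x|^{1-k}*|x|^{1-k}=c_k|x|^{2-k}$. So $\|Iu\|_2^2$ is a constant multiple of the double integral in (2.2). ∎

## 3 Application to log-concave diffusion processes

Let $X_t$ be a measurable Markov process on $\mathbb B$, started from its invariant measure $\mu$. Assume that its semigroup $P_t$ is strongly continuous on $L^2(\mu)$, with generator $L$. For $h\in L^2(\mu)$ define
$$\mathscr E(h):=\inf\Big\{\liminf_{n\to\infty}\mu(|\nabla h_n|^2):\ h_n\in\mathscr F,\ h_n\to h\text{ in }L^2(\mu)\Big\}.$$
This is the closure of the gradient form whenever that form is closable.

**$(H_2)$** $-\mu(hLh)\ge\mathscr E(h)$ for all $h$ in the domain of $L$.

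We call $X_t$ the *Langevin dynamics* of $\mu$ if $P_t$ is symmetric with Dirichlet form $\mathscr E$. It then satisfies $(H_2)$, and the best $\tau$ in $(H_1)$ is the inverse spectral gap. It exists for every log-concave measure on $\mathbb B=\mathbb H$; see [ASZ]. Condition $(H_2)$ also allows non-symmetric processes and larger diffusion coefficients.

The following is the Kipnis–Varadhan estimate; see [KLO].

**Lemma 3.1.** *Under $(H_2)$, for $f\in L^2(\mu)$ and $t>0$,*
$$\mathbb E|\mu_t(f)-\mu(f)|^2\le9t^{-1}\|f\|_{-1}^2.\tag{3.1}$$

*Proof.* Let $\mu(f)=0$, $u:=(t^{-1}-L)^{-1}f$ and $a:=\sqrt{-\mu(uLu)}$. By $(H_2)$,
$$t^{-1}\|u\|_2^2+a^2=\mu(fu)\le a\|f\|_{-1}.$$
So $a\le\|f\|_{-1}$ and $\|u\|_2\le\frac12\sqrt t\|f\|_{-1}$. By Dynkin's formula,
$$t\mu_t(f)=\mu_t(u)+u(X_0)-u(X_t)+M_t,$$
where $M$ is a martingale with $\mathbb EM_t^2=2ta^2$. The right side has $L^2$ norm at most $(\frac32+\sqrt2)\sqrt t\|f\|_{-1}$. ∎

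### 3.1 Dimension-free convergence rate in $\mathbb W_{p,\lambda}$

Put $p_k:=\max\{2,k-2\}$.

**Theorem 3.2.** *Assume $(H_1)$ and $(H_2)$, and let $k\ge1$ and $p\in[1,\infty)$. There is a constant $C=C(k,p,K)$ such that the following hold for all $\theta\in(\mathbb B^*)^k$ and $T:=t/\tau\ge2$.*

1. *If $p<p_k$, then with $q:=p\vee2$,*
$$\big(\mathbb E[\mathbb W_p(\mu_t^\theta,\mu^\theta)^q]\big)^{1/q}\le C\sigma_\theta\,r_k(T).$$
2. *If $p\ge p_k$, then*
$$\mathbb E[\mathbb W_p(\mu_t^\theta,\mu^\theta)^p]\le C\sigma_\theta^p\,T^{-1}(\log T)^C.$$

*Consequently, the same bounds hold for $\mathbb W_{p,\lambda}(\mu_t,\mu)$, with $\|\sigma_\theta\|_{L^p(\lambda)}$ in place of $\sigma_\theta$.*

*Proof.* (a) *Reduction.* We may write $\theta=A\theta'+a$ almost everywhere, where $\theta'$ is normalized with values in $\mathbb R^j$, $j\le k$, and $\|A\|\le C\sigma_\theta$.

If $j<k\vee3$, take the product of each of $\mu,\gamma,\mu_t$ with the uniform distribution on a cube of side $\sqrt\tau$ and dimension $(k\vee3)-j$. Append the normalized coordinates of this cube to $\theta'$. This preserves $(H_1)$ and does not decrease the distance. It also preserves (3.1), because integrating out the new variables does not increase $\|\cdot\|_{-1}$.

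Below we use nothing about $\mu_t$ except (3.1) and $\mathbb E\mu_t=\mu$. So we may assume that $k\ge3$ and that $\theta$ is normalized. Write
$$\nu:=\mu_t^\theta,\qquad\alpha:=\mu^\theta .$$
Then $e^{-K}\rho\le\alpha\le e^K\rho$. Almost surely, $\nu$ is carried by $\Omega$ and has all moments.

(b) *A flux and its variance.* Define
$$\nu_s(x):=\int b_s(y,x)\,\nu(dy),\qquad J_s(x):=\int\frac{x-y}s\,b_s(y,x)\,(\nu-\alpha)(dy),\qquad\bar J_\varepsilon:=\int_\varepsilon^1J_s\,ds .$$
Define $\alpha_s$ like $\nu_s$, and put $\nu_0:=\nu$, $\alpha_0:=\alpha$. Differentiating test functions along the segments $(1-s)y+sz$ gives $\partial_s(\nu_s-\alpha_s)+\mathrm{div}J_s=0$. Since $\nu_1=\alpha_1=\beta$, we have $\nu_\varepsilon-\alpha_\varepsilon=\mathrm{div}\bar J_\varepsilon$.

Let $w:=\Lambda^{4k+8}\rho$. The inequality $\rho(y)\le C\rho(x)$ implies $w(y)\le Cw(x)$. Hence (2.11) gives
$$\frac{|x-y|}s\,b_s(y,x)\,\Lambda(y)^{k+2}\sqrt{\rho(y)}\le C\sqrt{w(x)}\,\psi_s(x-y).\tag{3.2}$$
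By scaling, $\|\psi_s\|_1\le C$ and $\||\cdot|^{2-k}*\psi_s\|_\infty\le Cs^{2-k}$. So the mutual Newtonian energy of $\psi_s$ and $\psi_{s'}$ is at most $C(s\vee s')^{2-k}$. Now (3.1) and Theorem 2.1 yield
$$\mathbb E|J_s(x)|^2\le\frac{Cw(x)}Ts^{2-k},\qquad\mathbb E|\bar J_\varepsilon(x)|^2\le\frac{Cw(x)}T\int_\varepsilon^1s^{3-k}ds.\tag{3.3}$$

(c) *A curve of probability measures.* We claim that $\alpha_s\le C\alpha$ for all $s$. For $s\le1/2$ this follows from (2.11) and $\int b_s(y,x)dy=(1-s)^{-k}$. For $s\ge1/2$ we have $b_s\le C$, and log-concavity gives $\sqrt{\rho(y)}\le C\rho(x)$ whenever $b_s(y,x)>0$. Hence $\alpha_s(x)\le C\rho(x)\int\sqrt\rho\,dy\le C\rho(x)$.

We may therefore fix $\delta=\delta(k,K)\in(0,1)$ such that
$$m_s:=\alpha+\delta(\nu_s-\alpha_s)\ge\tfrac12\alpha+\delta(\nu_s+\alpha_s).\tag{3.4}$$
This curve joins $m_0=(1-\delta)\alpha+\delta\nu$ to $m_1=\alpha$, with velocity $v_s:=\delta J_s/m_s$. Since $\mathbb W_p(\nu,m_0)\le(1-\delta)^{1/p}\mathbb W_p(\nu,\alpha)$, the triangle inequality gives
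$$\mathbb W_p(\nu,\alpha)\le C\,\mathbb W_p(m_0,\alpha).\tag{3.5}$$
By (3.4) and Jensen's inequality, every increasing convex function $\Psi$ with $\Psi(0)=0$ satisfies
$$\Psi(|v_s(x)|)\,m_s(x)\le\int\Psi(1+|y|)\,b_s(y,x)\,(\nu+\alpha)(dy).$$
Take $\Psi(r)=r^2$ and $\Psi(r)=e^{cr}-1$, and use (2.11) and (2.1). This gives
$$\mathbb E[|v_s(x)|^2m_s(x)]\le Cw(x),\qquad\mathbb E\int e^{c|v_s|}dm_s\le C.\tag{3.6}$$
For the rest of the proof let $\varepsilon:=T^{-1/(k-2)}$.

(d) *The case $p<2$.* We may assume $p>1$. By (2.3) and (3.6), $\mathbb E[\mathbb W_2(m_0,m_\varepsilon)^2]\le C\varepsilon^2$. By (2.4), Minkowski's inequality in $L^{2/p}(\mathbb P)$ and (3.3),
$$\mathbb E[\mathbb W_p(m_\varepsilon,\alpha)^2]\le C\Big(\int_\Omega(\mathbb E|\bar J_\varepsilon|^2)^{p/2}\rho^{1-p}dx\Big)^{2/p}\le\frac CT\int_\varepsilon^1s^{3-k}ds .$$
Here we used $\int_\Omega w^{p/2}\rho^{1-p}dx\le C$, which holds by (2.1) because $p<2$. Both bounds are at most $Cr_k(T)^2$. With (3.5), this proves (1) for $p<2$.

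(e) *The case $p\ge2$.* Put $a_s:=1\wedge(\varepsilon/s)^{k-2}$. By (3.3), (3.4) and (3.6),
$$\mathbb E\int|v_s|^2dm_s\le C\int_\Omega\Lambda^{4k+8}(a_s\wedge\rho)\,dx\le Ca_s\big(\log(e/a_s)\big)^{5k+9}.$$
The last inequality follows by summing over the sets $\{j\le\Lambda<j+1\}$. These have volume at most $Cj^k$, and $\rho\le Ce^{-j}$ on them.

Split according to whether $|v_s|\le R$, with $R:=C\log(e/a_s)$, and use the exponential moment in (3.6). We get
$$\mathbb E\int|v_s|^pdm_s\le R^{p-2}\,\mathbb E\int|v_s|^2dm_s+Ce^{-cR/2}\le Ca_s\big(\log(e/a_s)\big)^C .$$
So (3.5), (2.3) and Minkowski's inequality give
$$\big(\mathbb E[\mathbb W_p(\nu,\alpha)^p]\big)^{1/p}\le C\varepsilon\Big(1+\int_1^{1/\varepsilon}r^{-\frac{k-2}p}(\log(er))^C\,dr\Big).$$
If $p<k-2$, the integral is bounded, which proves (1). If $p\ge k-2$, the right side is at most $CT^{-1/p}(\log T)^C$, which proves (2). The assertion on $\mathbb W_{p,\lambda}$ follows from Minkowski's inequality. ∎

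**Remark 3.1.** The power $T^{-1}$ in (2) cannot be improved. For a coordinate of the standard Ornstein–Uhlenbeck process, the maximum over $[0,t]$ is $(1+o(1))\sqrt{2\log t}$. The Gaussian mass beyond this level plus one is $t^{-1-o(1)}$, and it must be moved by at least one.

### 3.2 Sharpness for every projection

**Theorem 3.3.** *Assume $(H_1)$ and let $X_t$ be the Langevin dynamics of $\mu$. Suppose that $\mu^\theta$ has identity covariance and that $\tau\sum_i|\theta_i|^2\le\chi$. Then there is $c=c(k,K,\chi)>0$ such that*
$$\mathbb E[\mathbb W_1(\mu_t^\theta,\mu^\theta)]\ge c\,r_k(t/\tau),\qquad t\ge2\tau .$$
*Consequently, if $p<p_k$ and $\lambda$ charges the set of $\theta$ for which $\mu^\theta$ has invertible covariance, then $(\mathbb E[\mathbb W_{p,\lambda}(\mu_t,\mu)^p])^{1/p}$ has the exact order $r_k(t)$ as $t\to\infty$.*

*Proof.* Here constants may also depend on $\chi$. After an affine change of variables with bounded distortion, $\theta$ is normalized. We keep the notation of the previous proof.

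(a) By the spectral theorem and Jensen's inequality, a centered $h\in\mathscr F$ with variance $a>0$ satisfies $\mu(hP_sh)\ge ae^{-s\mathscr E(h)/a}$. The same holds for complex $h$ with the Hermitian product. Integrating in time, we find that for $f\in C_b^\infty(\mathbb R^k)$,
$$\mathrm{Var}_\alpha(f)\ge c,\quad|\nabla f|\le N,\quad N\ge1\quad\Longrightarrow\quad\mathbb E|(\nu-\alpha)(f)|^2\ge\frac{c'}{TN^2}.\tag{3.7}$$

Next let $f$ be real and bounded, and let $t_1\le\dots\le t_4$. Since $\|P_s-\mu\|_{L^2(\mu)}\le e^{-s/\tau}$, the joint cumulant of the variables $f(\theta(X_{t_i}))$ has modulus at most $C\|f\|_\infty^4e^{-\max_i(t_{i+1}-t_i)/\tau}$. Integration gives
$$\mathbb E|(\nu-\alpha)(f)|^4\le3\big(\mathbb E|(\nu-\alpha)(f)|^2\big)^2+C\|f\|_\infty^4T^{-3}.\tag{3.8}$$

We also use Hölder's inequality in the form
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}.\tag{3.9}$$
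Applying (3.1) and (3.7)–(3.9) to $f(y)=\sin y_1$ gives $\mathbb E\mathbb W_1(\nu,\alpha)\ge cT^{-1/2}$. This settles $k\le3$, and bounded $T$ for every $k$.

(b) Let $k\ge5$. We have $\mathbb E|\theta(X_s)-\theta(X_0)|^2\le2s\sum_i\mathscr E(\theta_i)\le Cs/\tau$. Sampling at $N$ equally spaced times therefore gives a measure with at most $N$ atoms whose expected $\mathbb W_1$ distance from $\nu$ is at most $C\sqrt{T/N}$. Since $\alpha$ has a bounded density, every such measure is at distance at least $cN^{-1/k}$ from $\alpha$. The claim follows by taking $N=\lceil(C'T)^{k/(k-2)}\rceil$ with $C'$ large.

(c) Let $k=4$. We adapt the truncation argument of [AST]. Now put $\varepsilon:=T^{-1/12}$ and $\omega:=\nu_\varepsilon-\alpha_\varepsilon=\mathrm{div}\bar J_\varepsilon$. The substitution $r=|x-y|/s$ shows that
$$\int_\varepsilon^1\frac{|x-y|}s\,b_s(y,x)\,ds\le C\varepsilon^{-3}.$$
So (3.3) and (3.8) imply
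$$\mathbb E\|\bar J_\varepsilon\|_{L^4(B)}^4\le Cr_4(T)^4.\tag{3.10}$$

Fix a non-zero $\eta\in C_c^\infty(B)$ with $\eta\ge0$, and put $e_\xi(y):=\eta(y)e^{i\langle\xi,y\rangle}$. Let
$$Z:=\|\eta\omega\|_{H^{-1}(\mathbb R^4)},\qquad\text{so that}\qquad Z^2=c\int\frac{|\omega(e_\xi)|^2}{1+|\xi|^2}\,d\xi .$$
We have $\omega(e_\xi)=(\nu-\alpha)(f_\xi)$, where $f_\xi(y):=\int e_\xi(x)b_\varepsilon(y,x)dx$. For $|\xi|\ge1$ we have $|\nabla f_\xi|\le C|\xi|$, and $|f_\xi-e_\xi|\le C\varepsilon|\xi|$ on $B$. Moreover, $\mathrm{Var}_\beta(e_\xi)\ge\mathrm{Var}_\beta(\eta)>0$ and $\alpha\ge c\beta$. Thus (3.7) applies for $1\le|\xi|\le c/\varepsilon$, and for large $T$ it gives
$$\mathbb EZ^2\ge\frac cT\int_{1\le|\xi|\le c/\varepsilon}|\xi|^{-4}d\xi\ge c\,r_4(T)^2 .$$
Since $Z\le C\|\bar J_\varepsilon\|_{L^4(B)}$, (3.9) and (3.10) yield $\mathbb EZ\ge cr_4(T)$.

Let $\|F\|_{H^1(\mathbb R^4)}\le1$ and $R\ge1$. Lipschitz truncation [EG, Section 6.6.3] provides $F_R$ with $\|F_R\|_{W^{1,\infty}}\le CR$ which agrees with $F$ outside a set of volume $CR^{-2}$. By Hölder's inequality, $\|F-F_R\|_{W^{1,4/3}}\le CR^{-1/2}$.

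Estimate $\omega(\eta F_R)$ by Kantorovich duality, using $\mathbb W_1(\nu_\varepsilon,\alpha_\varepsilon)\le\mathbb W_1(\nu,\alpha)$. Estimate $\omega(\eta(F-F_R))$ by integration by parts. Taking the supremum over $F$ gives
$$Z\le CR\,\mathbb W_1(\nu,\alpha)+CR^{-1/2}\|\bar J_\varepsilon\|_{L^4(B)}.$$
Take expectations and choose $R$ to be a large constant. Then $\mathbb E\mathbb W_1(\nu,\alpha)\ge cr_4(T)$.

Finally, any $\theta$ with invertible covariance is an invertible linear image of one with identity covariance. So the last assertion follows by integration in $\lambda$ and Theorem 3.2. ∎

**Example 3.1.** Let $\mu$ be an isotropic log-concave measure on $\mathbb R^d$, $d\ge2$, and let $X_t$ be its Langevin dynamics. This includes reflecting Brownian motion in an isotropic convex body. For every orthogonal projection $\theta$ of rank $k$, every $p<p_k$ and $t\ge2\tau$,
$$c\,r_k(t/\tau)\le\big(\mathbb E[\mathbb W_p(\mu_t^\theta,\mu^\theta)^p]\big)^{1/p}\le C\,r_k(t/\tau).$$
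Here $C=C(k,p)$, and $c$ depends only on $k$ and an upper bound for $\tau$. By [K] one can take $\tau\le C\log d$. The recent preprint [BK] gives a universal bound on $\tau$, with which both sides are entirely independent of $d$ and $\mu$.

### 3.3 Sharp rate and renormalization limit in $\mathbb W_{2,\lambda}$

We now take $k=1$, the setting of [W]. Let $\rho_\theta$ be the density of $\mu^\theta$ when $\sigma_\theta>0$.

**Theorem 3.4.** *Let $\mu=e^U\gamma$, where $|U|\le K$ and $\gamma$ is $\kappa$-log-concave for some $\kappa>0$, and assume $(H_2)$. There is a constant $C=C(K)$ such that for every probability measure $\lambda$ on $\mathbb S$,*
$$\mathbb E[\mathbb W_{2,\lambda}(\mu_t,\mu)^2]\le\frac C{\kappa t}\int\sigma_\theta^2\,\lambda(d\theta),\qquad t>0.$$
*If $X_t$ is the Langevin dynamics of $\mu$, then*
$$\lim_{t\to\infty}t\,\mathbb E[\mathbb W_{2,\lambda}(\mu_t,\mu)^2]=2\int_{\{\sigma_\theta>0\}}\lambda(d\theta)\int_{\{\rho_\theta>0\}}\frac{\|1_{\{\theta>r\}}\|_{-1}^2}{\rho_\theta(r)}\,dr .$$

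*Proof.* By the Brascamp–Lieb inequality, $(H_1)$ holds with $\tau=e^{2K}/\kappa$. By scaling and dominated convergence, it suffices to treat one normalized $\theta$. In view of (2.4) and (3.1), the upper bound follows once we prove
$$\int_\Omega\frac{\|1_{\{\theta>r\}}\|_{-1}^2}{\rho(r)}\,dr\le\frac C\kappa.\tag{3.11}$$

(a) Let $\varphi:=-\log\rho$, and let $h$ be as in (2.12). For $y<z$ in $\Omega$, (2.8) gives, with one-sided derivatives,
$$\kappa\,\mathbb W_2(\gamma_y,\gamma_z)^2\le2(z-y)(\varphi'(z)-\varphi'(y)).$$
Since $h$ is Lipschitz, summing over disjoint intervals and using Schwarz's inequality shows that $\bar h$ is locally absolutely continuous. Let $y$ be a Lebesgue point of $g$ at which $\varphi$ is twice differentiable. Letting $z\to y$ in (2.6) and (2.8) gives
$$|\bar h'|\le g\sqrt{\varphi''/(\kappa\rho)}\quad\text{a.e. on }\Omega.$$

Let $F$ be the distribution function of $\rho$, let $G:=1-F$, and put $\Gamma(r,y):=F(r\wedge y)G(r\vee y)$. Hoeffding's covariance formula gives
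$$|\mathrm{Cov}_\rho(1_{(r,\infty)},\bar h)|\le\int\Gamma(r,y)|\bar h'(y)|\,dy .$$
Apply (2.12) to the indicator of whichever half-line at $r$ has the smaller $\rho$-mass. We obtain
$$\|1_{\{\theta>r\}}\|_{-1}^2\le\frac C\kappa\Big((F\wedge G)(r)^2+\int_\Omega\Gamma(r,y)^2\frac{\varphi''(y)}{\rho(y)}\,dy\Big).\tag{3.12}$$

(b) Let $m$ be the median of $\rho$, and let $H:=\rho/G$. By log-concavity, $\rho(m)\ge c$, the function $H$ is non-decreasing, and $-\rho/F\le\varphi'\le H$; see [BL, Appendix B] for background. Hence $H^2\ge c(1+\varphi'^2)$ to the right of $m$. For $y\ge m$, with integrals restricted to $\Omega$,
$$\int_y^\infty\frac{G^2}\rho\,dr\le\frac{G(y)}{H(y)^2},\qquad\int_{-\infty}^m\frac{F^2}\rho\,dr\le C,\qquad\int_m^y\frac{\rho(y)}{\rho(r)}\,dr\le\int_m^y\frac{\rho(m+y-r)}{\rho(m)}\,dr\le C.$$
The first bound uses the monotonicity of $H$, the second is its mirror image at $m$, and the third uses log-concavity. It follows that $\int_\Omega(F\wedge G)^2\rho^{-1}dr\le C$, and that
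$$\frac1{\rho(y)}\int_\Omega\frac{\Gamma(r,y)^2}{\rho(r)}\,dr\le\frac{C\rho(y)+C}{H(y)^2}+\frac1{H(y)^3}\le\frac C{1+\varphi'(y)^2}.$$
By symmetry the final bound also holds for $y\le m$. Since $\arctan\varphi'$ is non-decreasing, $\int_\Omega\varphi''/(1+\varphi'^2)\,dy\le\pi$. So (3.12) implies (3.11).

(c) Let $X_t$ be the Langevin dynamics. Consider
$$\zeta_t(r):=\sqrt t\,(\nu-\alpha)((-\infty,r])$$
as an element of $\mathcal H:=L^2(\Omega,dr/\alpha(r))$. By the spectral theorem, $t\,\mathbb E|\mu_t(f)-\mu(f)|^2$ increases to $2\|f\|_{-1}^2$. So $\mathbb E\|\zeta_t\|_{\mathcal H}^2$ increases to the asserted limit, which is finite by (3.11).

Choose an orthonormal basis of $\mathcal H$ in $C_c^\infty(\Omega)$. Each coordinate of $\zeta_t$ has the form $\sqrt t(\nu-\alpha)(f)$ with $f$ bounded. Its second moment increases with $t$, and its fourth moment is bounded for $t\ge2\tau$ by (3.8). Hence $(\zeta_t)_{t\ge2\tau}$ is tight in $\mathcal H$, and $\|\zeta_t\|_{\mathcal H}^2$ is uniformly integrable.

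Since $\sqrt t\,\mathbb W_2(\nu,\alpha)\le2\|\zeta_t\|_{\mathcal H}$, it remains to show that $\sqrt t\,\mathbb W_2(\nu,\alpha)-\|\zeta_t\|_{\mathcal H}\to0$ in probability. By tightness, it suffices to prove this along deterministic sequences of times $t\to\infty$ and measures $\nu$ for which $\zeta_t\to\zeta$ in $\mathcal H$.

For $e\in C_c^\infty(\Omega)$, the probability density $\alpha+t^{-1/2}e'$ equals $(1+o(1))\alpha$ uniformly. Passing through it and using (2.3) and (2.4), we get
$$\sqrt t\,\mathbb W_2(\nu,\alpha)\le(1+o(1))\big(\|e\|_{\mathcal H}+2\|\zeta_t-e\|_{\mathcal H}\big).$$
Conversely, Taylor's formula for a primitive of $e$ along an optimal coupling gives
$$\Big|\int\zeta_t\,e\,dr\Big|\le\sqrt t\,\mathbb W_2(\nu,\alpha)\big(\|e\|_{L^2(\alpha)}+\|e'\|_\infty\mathbb W_2(\nu,\alpha)\big).$$
Letting $t\to\infty$ and optimizing over $e$ in both bounds gives $\sqrt t\,\mathbb W_2(\nu,\alpha)\to\|\zeta\|_{\mathcal H}$. ∎

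## 4 An extension to time-discrete empirical measures

Let $\tilde\mu_{t,n}:=\frac1n\sum_{i=1}^n\delta_{X_{it/n}}$.

**Theorem 4.1.** *Assume $(H_1)$ and $(H_2)$, and let $P_t$ be symmetric. Let $k\ge3$, $1\le p<p_k$ and $q:=p\vee2$. There is a constant $C=C(k,p,K)$ such that for $\theta\in(\mathbb B^*)^k$, $t\ge2\tau$ and $n\ge1$,*
$$\big(\mathbb E[\mathbb W_p(\tilde\mu_{t,n}^\theta,\mu^\theta)^q]\big)^{1/q}\le C\sigma_\theta\big(r_k(t/\tau)+n^{-1/k}\big).$$

*Proof.* For centered $f$, $(H_2)$ gives $\mu(f(-L)^{-1}f)\le\|f\|_{-1}^2$. Since $\frac{1+e^{-x}}{1-e^{-x}}\le1+\frac2x$, the spectral theorem yields
$$\mathbb E|\tilde\mu_{t,n}(f)-\mu(f)|^2\le2t^{-1}\|f\|_{-1}^2+n^{-1}\mathrm{Var}_\mu(f).$$
Repeat the proof of Theorem 3.2 with this in place of (3.1), and with $\varepsilon:=T^{-1/(k-2)}\vee n^{-1/k}$. By (3.2) and $\int\psi_s\psi_{s'}dx\le C(s\vee s')^{-k}$, the two bounds in (3.3) acquire the additional terms
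$$Cw(x)\,n^{-1}s^{-k}\qquad\text{and}\qquad Cw(x)\,n^{-1}\int_\varepsilon^1s^{1-k}ds .$$
The first is at most $Cw(x)(\varepsilon/s)^{k-2}$ for $s\ge\varepsilon$, and the second is at most $Cw(x)\varepsilon^2$. Steps (d) and (e) then give the bound $C(r_k(T)+\varepsilon)$. ∎

For $k\ge5$, a trajectory of length $2\tau n^{1-2/k}$ therefore supplies $n$ points which attain the rate $n^{-1/k}$ of independent samples. These points are spaced far more closely than the relaxation time.

## 5 Application to gradient SPDEs

Let $\mathbb B=\mathbb H=L^2(0,1)$, and let $\mathbf w$ be the law of the Brownian bridge. Let $\Phi=\Phi_0+\Phi_1$, where $\Phi_1$ is bounded and measurable, and $\Phi_0:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous and finite near $0$. Put
$$\mu(du):=Z^{-1}\exp\Big(-\int_0^1\Phi(u(x))\,dx\Big)\mathbf w(du),$$
where $Z$ is the normalizing constant. The Langevin dynamics of $\mu$ is the Dirichlet form solution of
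$$\partial_tu=\partial_x^2u-\Phi'(u)+\sqrt2\,\dot W,\qquad u(t,0)=u(t,1)=0,$$
with space-time white noise $\dot W$. This includes the stochastic Allen–Cahn equation, where $\Phi(u)=\frac14(u^2-1)^2$, and the stochastic heat equation between two reflecting walls; see [DP, ASZ].

**Theorem 5.1.** *Let $X_t$ be the stationary Langevin dynamics of this measure $\mu$.*

1. *If $\theta_1,\dots,\theta_k\in L^2(0,1)$ are linearly independent and $1\le p<p_k$, then $(\mathbb E[\mathbb W_p(\mu_t^\theta,\mu^\theta)^p])^{1/p}$ has the exact order $r_k(t)$ as $t\to\infty$.*
2. *Both assertions of Theorem 3.4 hold, with $\kappa=1$ and $K=2\|\Phi_1\|_\infty$.*
3. *The upper bounds of Theorem 3.2 also hold for point values $\theta(u)=(u(x_1),\dots,u(x_k))$, where $x_i\in(0,1)$.*

*Proof.* Let $\gamma$ be defined like $\mu$, with $\Phi_0$ in place of $\Phi$, and let $\ell=(\ell_1,\dots,\ell_d)$ be orthonormal. The covariance operator of $\mathbf w$ has norm $\pi^{-2}<1$, so $e^{|\ell|^2/2}\mathbf w$ is a multiple of a Gaussian measure. Multiplication by $\exp(-\int\Phi_0(u)dx)$ and passage to a linear image both preserve log-concavity [Bor]. Hence $\gamma$ is $1$-log-concave, and $|\log(d\mu/d\gamma)|\le2\|\Phi_1\|_\infty$.

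Moreover, $\mu$ has a bounded density with respect to $\mathbf w$. So linearly independent functionals have an invertible covariance under $\mu$. Assertions (1) and (2) now follow from Theorems 3.2–3.4.

For (3), let $\theta^{(j)}$ consist of averages over shrinking intervals around the points $x_i$. Then $\theta^{(j)}\to\theta$ in $L^q(\mu)$ for every finite $q$. For $q\ge p$, stationarity gives
$$\mathbb E\big[\mathbb W_p(\mu_t^{\theta^{(j)}},\mu_t^\theta)^q\big]\le\mu(|\theta^{(j)}-\theta|^q),$$
and the same holds with $\mu$ in place of $\mu_t$. The bounds in Theorem 3.2 depend on $\theta^{(j)}$ only through $\sigma_{\theta^{(j)}}$, so they pass to the limit. ∎

The non-gradient equations of [W, Section 5] are not covered in general, since their invariant measures are not known to satisfy $(H_1)$.
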